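# A Secant Proof of the Convexity Criterion for the Ratio-of-Uniforms Method

Claude

*Autonomous unpublished manuscript*

Automatic ratio-of-uniforms generators rely on a theorem of Leydold: for a positive function $g$ on an interval, the region of acceptance is convex exactly when $-1/\sqrt g$ is concave. The proofs known to us move convexity through a projective map or through a perspective function. In this note we show that neither is needed. The region that belongs to a secant of $1/\sqrt g$ is a triangle, and both conditions of the theorem say that the region of acceptance contains all these triangles. The proof takes one substitution and uses no regularity of $g$.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Theory

Additional Key Words and Phrases: ratio of uniforms, T-concave, convex region, secant, squeeze

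## 1. INTRODUCTION

Universal generators sample from a whole class of distributions with a single program; see Devroye [1986] for background. Many of them obtain the bounds needed for rejection from some form of convexity. *Transformed density rejection* [Gilks and Wild 1992; Hörmann 1995] works with tangents and secants of a concave transform of the density. The generator of Leydold [1999] works with polygons around and inside a convex plane region. That region comes from the following result, which we quote only as motivation.

THEOREM 1 (KINDERMAN AND MONAHAN 1977). *Let $g$ be positive and integrable on an interval $I$ of positive length. For a point $(V,U)$ drawn uniformly from*

$$\mathcal A=\mathcal A_g=\{(v,u)\colon 0<u\le\sqrt{g(v/u)},\ v/u\in I\},\tag{1}$$

*the ratio $V/U$ has a density proportional to $g$.*

Leydold [1999, theorem 2] proved that $\mathcal A_g$ is convex if and only if $-1/\sqrt g$ is concave. This determines the densities to which his generator applies. His proof maps $\mathcal A_g$ projectively onto the region below the graph of $-1/\sqrt g$. Maps of this kind are well studied, e.g. in Boyd and Vandenberghe [2004], Artstein-Avidan, Florentin, and Milman [2015] and Grimmer [2021]. The fact that they preserve convexity carries the whole weight of the argument.

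In this note we prove the theorem without that fact. We leave the region where it is and compare it with other regions of the same form. This simplifies the proof in three ways:

—No transformation, inverse transformation or region below a graph has to be introduced.

—No segment has to be followed through a nonlinear map, so no weights of convex combinations are computed.

—One family of inclusions gives both implications.

Section 2 contains the complete proof. Section 3 compares it with the earlier arguments and says what is borrowed from them. Section 4 treats non-convex regions and several variables.

## 2. THE METHOD

### Secant squeezes

Let $T(x)=-1/\sqrt x$. A positive function $g$ is called *T-concave* if $T(g)$ is concave. We write $h=1/\sqrt g$. Then $g$ is T-concave if and only if $h$ is convex, i.e. if between any two points $h$ lies on or below its secant.

Transformed density rejection obtains a squeeze by replacing $h$ with such a secant. The idea of the proof is to make the same replacement in (1), which in terms of $h$ and the ratio $z=v/u$ reads

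$$\mathcal A=\{(zu,u)\colon z\in I,\ 0<u\le 1/h(z)\}.\tag{2}$$

### The convexity criterion

THEOREM 2 (LEYDOLD 1999). *Let $I$ be an interval of positive length, bounded or not, and let $g\colon I\to(0,\infty)$. Then the region $\mathcal A_g$ is convex exactly when $-1/\sqrt g$ is concave on $I$.*

PROOF. For $x<y$ in $I$ let $\ell(z)=az+b$ be the secant that agrees with $h$ at $x$ and $y$. It is positive on $[x,y]$. Put

$$\Delta_{xy}=\{(zu,u)\colon x\le z\le y,\ 0<u\le 1/\ell(z)\}.\tag{3}$$

By (2) and (3), $\Delta_{xy}\subseteq\mathcal A$ if and only if $h\le\ell$ on $[x,y]$. Thus *$h$ is convex if and only if $\mathcal A$ contains every $\Delta_{xy}$.*

Substituting $v=zu$ in (3) gives

$$\Delta_{xy}=\{(v,u)\colon u>0,\ xu\le v\le yu,\ av+bu\le 1\}.\tag{4}$$

This is the triangle with vertices $(0,0)$, $(x,1)/h(x)$ and $(y,1)/h(y)$, with the origin removed. It is the convex hull of its two sides that start at the origin, since the segments parallel to the third side fill it. By (2) these two sides consist precisely of the points of $\mathcal A$ with ratio $x$ or $y$.

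Hence a convex $\mathcal A$ contains every $\Delta_{xy}$. Conversely, any two points of $\mathcal A$ lie in a common convex set $\Delta_{xy}$: choose $x<y$ so that both ratios belong to $\{x,y\}$. Thus *$\mathcal A$ is convex if and only if $\mathcal A$ contains every $\Delta_{xy}$.* □

*Remark 1.* Continuity, boundedness and integrability of $g$ were not used. The region $\mathcal A$ need not be closed or bounded, and endpoints of $I$ need no separate treatment.

*Remark 2.* For neighboring construction points $x$ and $y$, the set $\Delta_{xy}$ is the squeeze triangle of Leydold's generator. By (3) it is also the region (1) of the function $1/\ell^2$ on $[x,y]$, which is the squeeze of transformed density rejection. So the two methods use the same squeezes, and each of the two conditions in theorem 2 says that all these squeezes are valid.

## 3. A NOTE ON EARLIER PROOFS

### The projective map

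Leydold [1999] shows that

$$\Phi(v,u)=(v/u,\,-1/u),\qquad u>0,$$

is a bijection from $\mathcal A$ onto the region below $T(g)$. He replaces concavity of $T(g)$ by convexity of that region, and checks that $\Phi$ and its inverse take lines to lines.

One more step is left to the reader, namely that the order of points on a line is preserved. This step uses the restriction $u>0$. On the set $u\ne0$ the same formula still preserves collinearity, but it sends $(0,-1)$, $(0,1)$, $(0,2)$ to $(0,1)$, $(0,-1)$, $(0,-1/2)$.

The shortest complete form of this argument that we know follows Boyd and Vandenberghe [2004, §2.3.3]. For $\mathbf p=(v,u)$ and $\mathbf p'=(v',u')$ with $u,u'>0$, and for $0\le\lambda\le1$, one verifies

$$\Phi(\lambda\mathbf p+(1-\lambda)\mathbf p')=\mu\,\Phi(\mathbf p)+(1-\mu)\,\Phi(\mathbf p'),\qquad \mu=\frac{\lambda u}{\lambda u+(1-\lambda)u'}.\tag{5}$$

For the converse one notes that $\mu$ runs through all of $[0,1]$, or that $\Phi$ becomes an involution after a change of sign. The image of $\mathcal A$ must still be identified, and its convexity translated into concavity of $T(g)$.

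### The perspective function

A second standard route writes $\mathcal A=\{H\le1\}$, where $H(v,u)=u\,h(v/u)$ is the perspective of $h$ [Boyd and Vandenberghe 2004, §3.2.6]. Convexity passes from $h$ to $H$ by means of the weights in (5), and from $H$ to $\mathcal A$. The way back is Minkowski's argument that the gauge of a convex set is convex. It needs a second change of weights, to $H(\mathbf p)/(H(\mathbf p)+H(\mathbf p'))$.

### What is saved and what is borrowed

Both routes have to match the points of one segment with the points of another. Section 2 has no such step. It compares the heights $1/\ell(z)$ and $1/h(z)$ on one ray at a time, and its only computation is $u(az+b)=av+bu$. This is the sense in which the proof is simpler. Since the earlier arguments are short too, the saving in length is modest.

The ingredients are not new. The identity just mentioned is one direction of Leydold's computation with lines, and the triangles are those of his algorithm. Secant squeezes are taken from Gilks and Wild [1992] and Hörmann [1995]. Reading a region in the $(v,u)$-plane as a bound on the density goes back at least to Stadlober [1989] and Dieter [1989]. In convex geometry it is known that piecewise linear interpolation of a convex gauge describes an inscribed polytope; see e.g. Unser [2026]. Our contribution is only the observation that the squeeze triangles alone prove both directions of the criterion. We are not aware of an earlier proof of theorem 2 along these lines.

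## 4. POSSIBLE VARIANTS

### Secants as envelopes

The comparison of (2) and (3) can be reversed. The part of $\mathcal A$ with $x\le v/u\le y$ is contained in $\Delta_{xy}$ if and only if $\ell\le h$ on $[x,y]$. Hence $T(g)$ is convex on a subinterval $J$ if and only if, for all $x<y$ in $J$, the triangle $\Delta_{xy}$ encloses the corresponding part of $\mathcal A$. This justifies the envelopes for non-convex regions that Leydold [1999, section 8] adapts from Evans and Swartz [1998].

### Several variables

Let $D\subseteq\mathbb R^d$ be a convex set with more than one point, let $g\colon D\to(0,\infty)$, and put $h=g^{-1/(d+1)}$. The multivariate method (see Wakefield, Gelfand, and Smith [1991]) uses the region

$$\mathcal A=\{(u\mathbf z,u)\colon \mathbf z\in D,\ 0<u\le1/h(\mathbf z)\}.$$

Again $\mathcal A$ is convex if and only if $h$ is convex. This is known (see Karawatzki, Leydold, and Pötzelberger [2005]), and the proof of section 2 covers it.

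For distinct $\mathbf x,\mathbf y\in D$ let $\ell$ be the affine function on the segment $[\mathbf x,\mathbf y]$ that agrees with $h$ at both ends. Define $\Delta_{\mathbf{xy}}$ as in (3), with $\mathbf z$ running through this segment. This set lies in the plane spanned by $(\mathbf x,1)$ and $(\mathbf y,1)$. Write the points of that plane as $v\,(\mathbf y-\mathbf x,0)+u\,(\mathbf x,1)$. In these linear coordinates $\Delta_{\mathbf{xy}}$ is the triangle (4) with $x=0$, $y=1$, $a=h(\mathbf y)-h(\mathbf x)$ and $b=h(\mathbf x)$. It is therefore the convex hull of the points of $\mathcal A$ with ratio $\mathbf x$ or $\mathbf y$. As before, convexity of $h$ and convexity of $\mathcal A$ are each equivalent to $\mathcal A$ containing every $\Delta_{\mathbf{xy}}$.
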